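\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Sweeping WaveHoltz]{Sweeping WaveHoltz: A Sublinear Number of Wave Periods
for Nontrapping Helmholtz Problems in Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The WaveHoltz iteration solves the Helmholtz equation by repeatedly evolving and
filtering the wave equation over one period. Waves travel one wavelength per
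period, so the number of periods grows at least linearly with the frequency
$\omega$. We show that this bound can be broken by starting each period on a
randomly chosen wavefront instead of at a fixed time. Cost is measured by the
space-time volume on which the wave equation is solved, in units of one period on
the whole domain. For every smooth medium on a torus, with damping $\eta$ between a
fixed constant and $\omega$, the new iteration reduces the mean square residual by
a fixed factor in $\mathcal{O}(\sqrt{\omega/\eta})$ periods in two dimensions. In
three dimensions the gain over $\omega/\eta$ is a logarithm, and both counts are
sharp for the iteration. With an outer iteration, smooth nontrapping problems with
an absorbing layer are solved to a fixed tolerance in $\mathcal{O}(\sqrt\omega)$
periods in two dimensions. For piecewise smooth planar media with Dirichlet,
Neumann or impedance boundary conditions, $\mathcal{O}(\omega^{2/3}\log^3\omega)$
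periods suffice when the nontrapping resolvent bound holds. Without that bound the
counts grow linearly, up to logarithms, with the norm of the solution operator.
All results concern the continuous problem.
\end{abstract}

\maketitle

\section{Introduction}
This paper concerns time-domain methods for the Helmholtz equation
\begin{equation}\label{eq:helm}
 -\nabla\cdot(c^2(x)\nabla u)-\omega^2u-i\omega(\eta+a(x))u=f(x),\qquad x\in\Omega,
\end{equation}
with frequency $\omega$, wave speed $c$, constant damping $\eta\ge0$, and an
absorption $a\ge0$ that may model an absorbing layer. The WaveHoltz iteration of
Appel\"o, Garcia and Runborg \cite{AGR} solves the wave equation with
time-harmonic forcing over one period $T=2\pi/\omega$, filters the result in time,
and restarts. In \cite{GAR} the same authors proved convergence with impedance
boundary conditions in one dimension. They also gave a rate for damped problems
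that corresponds to $\mathcal{O}(\omega/\eta)$ iterations, and they proposed
bringing ideas from sweeping preconditioners into the method.

There is a simple obstruction to fast convergence. After $n$ periods, with or
without Krylov acceleration, the iterate vanishes at distance greater than
$nTc_{\max}$ from the support of $f$. Order $\omega$ periods are therefore needed
just to cross the domain, as was noted in \cite{AGR}. Later work has aimed at
attaining this count. Rotem, Runborg and Appel\"o \cite{RRA} obtain it for
semi-discrete problems under spectral assumptions. Runborg and Backman \cite{RB}
prove a bound $\omega^{2+}$ on $\R^d$ and conjecture $\omega^{1+}$.

In this paper we show that the obstruction comes from starting every period at the
same time throughout the domain. A time-harmonic iterate is known at all times, so
each point $x$ may start at its own time $\phi(x)$. We take $\phi$ to be a travel
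time, $c|\nabla\phi|=1$, and solve the wave equation in the slab
$\phi(x)\le t\le\phi(x)+T$. This slab has the volume of one ordinary period.
However, a wave that travels at an angle $\vartheta$ to $\nabla\phi$ stays in it
for a time of about $T/(1-\cos\vartheta)$, so waves with
$\vartheta\lesssim\omega^{-1/2}$ cover a distance of order one. Each iteration
sweeps a part of the domain with such a front, in a new random direction.

We prove that, for a smooth medium on a $d$-dimensional torus and
$\eta_0\le\eta\le\omega$ with $\eta_0$ fixed, the number of iterations needed to
halve the residual in mean square is of exact order $N_d(\omega/\eta)$, where
\begin{equation}\label{eq:Nd}
 N_1(t)=1,\qquad N_2(t)=\sqrt t,\qquad N_3(t)=\frac{t}{\log(1+t)},\qquad
 N_d(t)=t\quad(d\ge4).
\end{equation}
Caustics and trapped rays are allowed. We then remove the damping. If $K/\omega$
is the $L^2$ norm of the solution operator for $\eta=0$, a fixed tolerance is
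reached in $\mathcal{O}((1+K)\log(2+K)N_d(\omega))$ periods. For nontrapping
problems $K$ is bounded, which gives $\mathcal{O}(\sqrt\omega)$ periods in two
dimensions. Finally we treat Lipschitz domains in the plane with impedance
conditions and piecewise smooth wave speeds, where we obtain $(1+K)\omega^{2/3}$
up to logarithms. To our knowledge these are the first sublinear bounds for an
iteration of WaveHoltz type in more than one dimension. They are bounds on the
space-time volume of exact wave solves. We do not analyze a discretization.

The main difficulty is that the energy on a front depends on the front, and the
energies of different fronts are not uniformly equivalent. It is overcome by a
Rellich identity, which shows that the evolution behind every front is almost a
contraction for the $L^2$ norm of the \emph{residual}. The proofs use energy
estimates and the Fourier transform, and no parametrix.

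Other time-domain approaches include the controllability method \cite{BGP,GT},
the preconditioner of Stolk \cite{Stolk}, and WaveHoltz with implicit
time-stepping or deflation \cite{ABHS,AHP}. All of them start from surfaces of
constant time. Closest in spirit is the method of Arnold, Geevers, Perugia and
Ponomarev \cite{AGPP}, who save work by following the fronts generated by one
incident pulse. Here the source is arbitrary and the fronts are chosen by the
algorithm. For sweeping in the frequency domain see \cite{EY,GZ}. A convergence
theory for smooth nontrapping media, with exact Helmholtz solves on subdomains, is
given in \cite{GGGLS}. A fixed $\eta$ is the weak shift that gives a
frequency-independent preconditioner \cite{GGS}, but that standard multigrid does
not invert efficiently \cite{CG}.

Several ingredients are borrowed. Retarded time is classical in seismic imaging
\cite{Claerbout}, and related changes of time variable are used in boosted-frame
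simulation \cite{Vay} and in the plane wave time-domain algorithm \cite{ESM}. The
division of directions into sectors of width $\omega^{-1/2}$ is that of
\cite{SSS}. It was used in \cite{CDY} to apply Fourier integral operators with
known phase and amplitude. Choosing corrections at random follows randomized
Schwarz methods \cite{GO}.

The paper is organized as follows. Section~\ref{sec:iter} defines the iteration
and analyzes one step. Section~\ref{sec:damped} gives the convergence rate for
damped problems and shows that it is sharp. Section~\ref{sec:undamped} removes the
damping and treats boundaries, and Section~\ref{sec:summary} is a summary. Two
lemmas are proved in the appendices.

\section{The Iteration on Wavefronts}\label{sec:iter}
Until Section~\ref{sec:bdry}, $\Omega$ is a flat torus of dimension $d\ge1$, and
$c>0$ and $a\ge0$ are smooth and independent of $\omega$. We also view them as
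periodic functions on $\R^d$. We write
\[
 L=-\nabla\cdot(c^2\nabla),\qquad b=\eta+a,\qquad P_\eta=L-\omega^2-i\omega b,
\]
so that \eqref{eq:helm} reads $P_\eta u=f$. The $L^2$ norm is $\|\cdot\|$, the
inner product is linear in its first argument, and
$\|v\|_\omega^2=\omega^2\|v\|^2+\|\nabla v\|^2$. In Sections~\ref{sec:iter}
and~\ref{sec:damped} we assume
\begin{equation}\label{eq:range}
 \eta_0\le\eta\le\omega,
\end{equation}
where $\eta_0\ge1+\max a$ is sufficiently large, depending only on $\Omega$, $c$
and $a$. The letters $C$ and $\gamma$ denote large and small positive constants
that depend only on $\Omega$, $c$ and $a$, and not on $\eta_0$, $\eta$ or
$\omega$. The imaginary and real parts of $\ip{P_\eta v}{v}$ give
\begin{equation}\label{eq:apriori}
 \|P_\eta^{-1}g\|_\omega\le C\eta^{-1}\|g\|.
\end{equation}

We say that solving the wave equation on a space-time region of volume $V$ costs
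$V/(|\Omega|T)$ \emph{periods}. One standard WaveHoltz iteration costs one period.
Every region used below is at least $T$ thick in time. Apart from finding one
travel time per iteration, the other operations are sums, pointwise products and
differentiations.

Travel times are smooth only locally. The next lemma, proved in
Appendix~\ref{app:ext}, constructs them on small balls and extends the medium so
that they become global. As with the extension in \cite[Appendix B]{GAR}, the
extended medium is used only in the analysis.

\begin{lemma}\label{lem:fronts}
There is $R>0$ with the following property. Let $R'=(1+3c_{\max}/c_{\min})R$. For
each $x_0$ the closed ball of radius $R'$ about $x_0$ embeds in $\Omega$, and there
is a real function $\phi_\theta(x)$, smooth in $(x,\theta)\in\R^d\times S^{d-1}$,
such that:
\begin{enumerate}
\item[(i)] $\phi_\theta(x_0)=0$, and $c_\theta:=1/|\nabla\phi_\theta|$ equals $c$
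on $B(x_0,R')$;
\item[(ii)] $|\nabla\phi_\theta|\ge\gamma$, and each $x$-derivative of
$\phi_\theta$ of positive order is bounded uniformly in $x$, $\theta$ and $x_0$;
\item[(iii)] if $x\in B(x_0,2R)$ and $\theta$ is uniformly distributed, then the
unit vector $c(x)\nabla\phi_\theta(x)$ has a density between $1/2$ and $2$ with
respect to the uniform distribution on $S^{d-1}$.
\end{enumerate}
\end{lemma}

Fix smooth functions $0\le\chi_i\le1$, $i=1,\dots,M$, supported in balls $B_i$ of
radius $R$, with $\sum_i\chi_i^2\ge1$. Given an iterate $v^n$ with residual
$r^n=f-P_\eta v^n$, draw $i$ and $\theta$ uniformly, independently of each other
and of earlier draws. Let $\phi=\phi_\theta$ be the travel time associated with
the center of $B_i$, let $H$ be the Heaviside function, and let $w$ solve
\begin{equation}\label{eq:wave}
 w_{tt}+bw_t+Lw=g(x)e^{-i\omega t}H(t-\phi(x)),\qquad w=0\text{ for }t\ll0,
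\end{equation}
with $g=\chi_ir^n$. The iteration is
\begin{equation}\label{eq:iter}
 \boxed{\;v^{n+1}(x)=v^n(x)+\frac{\chi_i(x)}{T}\int_{\phi(x)}^{\phi(x)+T}
 e^{i\omega t}w(t,x)\,dt,\qquad v^0\equiv0.\;}
\end{equation}

To find its cost, note that $|\phi|\le R/c_{\min}$ on $B_i$, and that
$T\le R/c_{\min}$ by \eqref{eq:range}. Only the times $-R/c_{\min}\le t\le
2R/c_{\min}$ are involved, and during these $w$ is supported within distance $R'$
of the center of $B_i$. We may therefore replace $(\Omega,c)$ by
$(\R^d,c_\theta)$ in \eqref{eq:wave}. Since $c_\theta|\nabla\phi|=1$, the quantity
$t-\phi(x)$ cannot decrease along a signal. Hence $w=0$ for $t<\phi(x)$, and the
region $t>\phi(x)+T$ has no influence on \eqref{eq:iter}. The wave equation need
only be solved in the slab $\phi\le t\le\phi+T$ over one ball, so \emph{each
iteration costs at most one period}.

\begin{remark}
Without the cutoff, $v^ne^{-i\omega t}+w$ is the time-harmonic extension of $v^n$
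ahead of the front, and it solves the wave equation with forcing $fe^{-i\omega t}$
behind it. Then $v^{n+1}$ is the result of applying the complex-valued filter of
\cite[Section 3]{GAR} to this solution. The choice $\phi\equiv0$ would give a
WaveHoltz step with initial data $(v^n,-i\omega v^n)$.
\end{remark}

\subsection{The Wave Equation Behind a Front}\label{sec:front}
In this subsection we fix one front, work on $\R^d$, and write $c$ for $c_\theta$.
Define
\[
 X=c^2\nabla\phi,\qquad \Gamma y=2X\cdot\nabla y+(\nabla\cdot X+b)y .
\]
Then $|X|=c$ and $X\cdot\nabla\phi=1$. The operator $\Gamma-b$ is skew-symmetric, so
\begin{equation}\label{eq:Gamma}
 \re\ip{\Gamma y}{y}\ge\eta\|y\|^2,\qquad y\in H^1 .
\end{equation}
Put $s=t-\phi(x)$, $W(s,x)=w(t,x)$ and $\tilde g=e^{-i\omega\phi}g$. The
coefficient of $W_{ss}$ in \eqref{eq:wave} is $1-c^2|\nabla\phi|^2=0$, and the
equation becomes
\begin{equation}\label{eq:front}
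 \Gamma W_s+LW=\tilde g\,e^{-i\omega s}H(s).
\end{equation}
The same calculation gives
$e^{-i\omega\phi}P_\eta e^{i\omega\phi}=L-i\omega\Gamma$. The evolution of the
residual is generated by the operator $\Gc$ with domain $\Gamma H^2\subset L^2$,
\[
 \Gc(\Gamma y)=(L-i\omega\Gamma)y,\qquad y\in H^2,
\]
which is well defined by \eqref{eq:Gamma}. The following lemma is proved in
Appendix~\ref{app:semi}.

\begin{lemma}\label{lem:semi}
The operator $\Gc_0=\Gc+1$ is maximal accretive on $L^2$, and
\begin{equation}\label{eq:rellich}
 \re\ip{\Gc_0\Gamma y}{\Gamma y}\ge\frac\eta2\|c\nabla y\|^2,\qquad y\in H^2 .
\end{equation}
For $g\in L^2$ the function
\begin{equation}\label{eq:W}
 W(s)=e^{-i\omega s}(L-i\omega\Gamma)^{-1}\bigl(\tilde g-e^{-s\Gc}\tilde g\bigr),
 \qquad s\ge0,
\end{equation}
extended by zero, is continuous with values in $H^2$ and solves \eqref{eq:front}.
If $g$ has compact support, then $W(t-\phi(x),x)$ is the solution of
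\eqref{eq:wave}.
\end{lemma}

The correction in \eqref{eq:iter} is thus $\chi_i\Bc g$, where
\begin{equation}\label{eq:BS}
\begin{aligned}
 \Bc g&:=e^{i\omega\phi}\frac1T\int_0^Te^{i\omega s}W(s)\,ds\in H^2,\\
 \Sc g&:=g-P_\eta\Bc g=e^{i\omega\phi}\frac1T\int_0^Te^{-s\Gc}\tilde g\,ds .
\end{aligned}
\end{equation}

\subsection{Estimates for One Period}
Let $J=\sqrt{\omega/\eta}$, and let $\nabla_\perp$ be the part of the gradient
orthogonal to $X$. We use the norms
\[
 \|y\|_+^2=\eta\|y\|^2+\omega^{-1}\|\nabla y\|^2,\qquad
 \|\Psi\|_\phi^2=\|\Psi\|_\omega^2+J^2\|\nabla_\perp\Psi\|^2,
\]
the norm $\|\cdot\|_-$ dual to $\|\cdot\|_+$, and the seminorm
\[
 [g]_\phi=\sup_{0\ne\Psi\in H^1}
 \frac{|\ip{g}{(X\cdot\nabla+i\omega)\Psi}|}{\|\Psi\|_\phi}.
\]
The seminorm detects the part of $g$ that oscillates within an angle $1/J$ of the
direction of the front. One period removes a fixed fraction of that part.

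\begin{lemma}\label{lem:one}
For all $g\in L^2(\R^d)$,
\begin{gather}
 \|e^{-i\omega\phi}\Bc g\|_+\le C\omega^{-1}\|e^{-i\omega\phi}g\|_-,
 \label{eq:Bbound}\\
 \|\Sc g\|^2+\gamma\|g-\Sc g\|^2+\gamma[g]_\phi^2\le(1+C/\omega)\|g\|^2 .
 \label{eq:Sbound}
\end{gather}
\end{lemma}

\begin{proof}
For \eqref{eq:Bbound} we may assume by density that $\tilde g$ is in the domain of
$\Gc$, so that $W\in C^1([0,T];H^2)$. Pair \eqref{eq:front} with $W_s$, take real
parts, integrate from $0$ to $s\le T$, and integrate by parts on the right. This
gives
\[
 \eta\int_0^s\|W_s\|^2+\frac12\|c\nabla W(s)\|^2
 \le(1+2\pi)\|\tilde g\|_-\max_{[0,T]}\|W\|_+ .
\]
As $\|W(s)\|^2\le T\int_0^s\|W_s\|^2$, the left side is at least
$\gamma\omega\|W(s)\|_+^2$. This proves \eqref{eq:Bbound}.

For \eqref{eq:Sbound}, let $S_0=T^{-1}\int_0^Te^{-s\Gc_0}ds$. It differs from
$e^{-i\omega\phi}\Sc e^{i\omega\phi}$ by at most $e^T-1\le C/\omega$ in norm. Set
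\[
 \rho=(1+T\Gc_0)^{-1}\tilde g=\Gamma y,\qquad h=\tilde g-\rho=T\Gc_0\rho,\qquad
 D^2=\re\ip{h}{\tilde g},
\]
where $y\in H^2$. Then $\|\rho\|\le\|g\|$, and by \eqref{eq:rellich}
\begin{equation}\label{eq:D}
 D^2=\|h\|^2+T\re\ip{\Gc_0\rho}{\rho}\ge\|h\|^2+\pi J^{-2}\|c\nabla y\|^2 .
\end{equation}
By Sz.-Nagy's theorem \cite[Theorem I.8.1]{SzNF}, the contraction semigroup
$e^{-sT\Gc_0}$ is the compression of a unitary group $e^{-is\Lambda}$ on a larger
Hilbert space. Let $m$ be the spectral measure of $\Lambda$ at $\tilde g$, and let
$\mu(\lambda)=\int_0^1e^{-is\lambda}ds$. Then
\[
 D^2=\int\frac{\lambda^2\,dm}{1+\lambda^2},\qquad
 \|S_0\tilde g\|^2\le\int|\mu|^2dm,\qquad
 \|\tilde g-S_0\tilde g\|^2\le\int|1-\mu|^2dm .
\]
Both $1-|\mu|^2$ and $|1-\mu|^2$ are comparable to $\lambda^2/(1+\lambda^2)$. Hence
\begin{equation}\label{eq:S0}
 \|S_0\tilde g\|^2\le\|g\|^2-\gamma D^2,\qquad\|\tilde g-S_0\tilde g\|\le CD .
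\end{equation}

It remains to bound $[g]_\phi$ by $D$. The definition of $h$ reads
\begin{equation}\label{eq:h}
 h/T=Ly+(1-i\omega)\Gamma y .
\end{equation}
Pair this with $y$, multiply by $1+i\omega$ and take real parts. By
\eqref{eq:Gamma} we get $\eta\|y\|\le\|h\|/(2\pi)$. Next pair \eqref{eq:h} with
$\psi\in H^1$ and use
\begin{gather*}
 \ip{Ly}{\psi}=\ip{X\cdot\nabla y}{X\cdot\nabla\psi}
 +\ip{c\nabla_\perp y}{c\nabla_\perp\psi},\\
 2X\cdot\nabla y=\rho-(\nabla\cdot X+b)y .
\end{gather*}
The result is
\begin{align*}
 \ip{\rho}{(X\cdot\nabla+2i\omega)\psi}
 ={}&\frac2T\ip{h}{\psi}-2\ip{\rho}{\psi}\\
 &+\ip{(\nabla\cdot X+b)y}{X\cdot\nabla\psi}
 -2\ip{c\nabla_\perp y}{c\nabla_\perp\psi}.
\end{align*}
We have $|\nabla\cdot X+b|\le C\eta$ and $\tilde g=\rho+h$, so \eqref{eq:D} yields
\[
 |\ip{\tilde g}{(X\cdot\nabla+2i\omega)\psi}|
 \le C(D+\omega^{-1}\|g\|)\,\|\psi\|_\phi .
\]
Take $\psi=e^{-i\omega\phi}\Psi$. Then
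$(X\cdot\nabla+2i\omega)\psi=e^{-i\omega\phi}(X\cdot\nabla+i\omega)\Psi$, and
$\|\psi\|_\phi\le C\|\Psi\|_\phi$ because $\nabla_\perp\phi=0$. Therefore
$[g]_\phi\le C(D+\omega^{-1}\|g\|)$. Together with \eqref{eq:S0} this proves
\eqref{eq:Sbound}.
\end{proof}

\section{Convergence for the Damped Helmholtz Equation}\label{sec:damped}
The convergence rate will be
\begin{equation}\label{eq:sigma}
 \sigma=\int_{S^{d-1}}\frac{de}{1+J^2|e-e_0|^2},
\end{equation}
where $de$ is the uniform probability measure and $e_0$ is any unit vector.
Integration in polar coordinates about $e_0$ shows that $1/\sigma$ is comparable
to $N_d(\omega/\eta)$ from \eqref{eq:Nd}. Also $\sigma\ge1/(1+4J^2)$, so that
\begin{equation}\label{eq:sigmalow}
 1/\omega\le5\sigma/\eta .
\end{equation}

\subsection{Averaging over the Directions}
\begin{lemma}\label{lem:avg}
Let $g\in L^2$ be supported in $\overline{B_i}$, and let $\phi_\theta$ be the
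travel times associated with $B_i$. Then
\begin{align}
 \E_\theta\,[g]_{\phi_\theta}^2&\ge\gamma\sigma\|g\|^2,\label{eq:cover}\\
 \E_\theta\,\|e^{-i\omega\phi_\theta}g\|_-^2&\le C\sigma\eta^{-1}\|g\|^2 .
 \label{eq:bessel}
\end{align}
\end{lemma}

\begin{proof}
Choose a real $\zeta\in C_c^\infty(\R^d)$ such that
$\zeta_k(x)=\zeta(\omega^{1/2}x-k)$, $k\in\mathbb{Z}^d$, satisfy
$\sum_k\zeta_k^2=1$. Put $g_k=\zeta_kg$ and $x_k=\omega^{-1/2}k$. We consider only
those $k$ with $g_k\ne0$. For these, Lemma~\ref{lem:fronts}(iii) applies to
$e_k(\theta)=c(x_k)\nabla\phi_\theta(x_k)$ when $\eta_0$ is large. The Fourier
transform is unitary, and $\hat\xi=\xi/|\xi|$.

To prove \eqref{eq:cover}, define
\[
 p_k(\theta,\xi)=\frac{\mathbf{1}\{|e_k(\theta)-\hat\xi|\le1\}}
 {1+J^2|e_k(\theta)-\hat\xi|^2},\qquad
 \bar p_k(\xi)=\E_\theta\,p_k(\theta,\xi).
\]
The integrand in \eqref{eq:sigma} decreases with $|e-e_0|$, so
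$\bar p_k\ge\gamma\sigma$. With $X_\theta=c_\theta^2\nabla\phi_\theta$ let
\[
 \widehat{\Psi_{k,\theta}}(\xi)=\frac{p_k(\theta,\xi)}{\bar p_k(\xi)}\,
 \frac{\widehat{g_k}(\xi)}{i(X_\theta(x_k)\cdot\xi+\omega)},\qquad
 \Psi_\theta=\sum_k\zeta_k\Psi_{k,\theta}.
\]
By construction
\begin{equation}\label{eq:frozen}
 \E_\theta\,(X_\theta(x_k)\cdot\nabla+i\omega)\Psi_{k,\theta}=g_k .
\end{equation}
Let $n_{k,\theta}$ be the norm $\|\Psi_{k,\theta}\|_{\phi_\theta}$ computed with
the direction of $X_\theta$ frozen at $x_k$. Where $p_k\ne0$ we have
$X_\theta(x_k)\cdot\xi\ge c_{\min}|\xi|/2$. Moreover, the part of $\xi$ orthogonal
to $e_k$ has length at most $|\xi|\,|e_k-\hat\xi|$. Therefore
\begin{equation}\label{eq:nk}
 \E_\theta\,n_{k,\theta}^2
 \le C\int\frac{\E_\theta\,p_k}{\bar p_k^2}\,|\widehat{g_k}|^2d\xi
 \le\frac C\sigma\|g_k\|^2 .
\end{equation}
On the support of $\zeta_k$ we have $|X_\theta-X_\theta(x_k)|\le C\omega^{-1/2}$
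and $|\nabla\zeta_k|\le C\omega^{1/2}$. Unfreezing $X_\theta\cdot\nabla$ or
$\nabla_\perp$ and commuting it with $\zeta_k$ thus produces an error of $L^2$
norm at most $C\omega^{-1/2}n_{k,\theta}$. The supports have bounded overlap and
$J\omega^{-1/2}\le1$. So \eqref{eq:frozen}, \eqref{eq:nk} and \eqref{eq:sigmalow}
give
\begin{gather*}
 \E_\theta\|\Psi_\theta\|_{\phi_\theta}^2\le\frac C\sigma\|g\|^2,\\
 \bigl\|g-\E_\theta(X_\theta\cdot\nabla+i\omega)\Psi_\theta\bigr\|^2
 \le\frac{C}{\omega\sigma}\|g\|^2\le\frac C\eta\|g\|^2 .
\end{gather*}
For large $\eta_0$ the last quantity is at most $\|g\|^2/4$. Then
\[
 \tfrac12\|g\|^2\le\E_\theta\bigl([g]_{\phi_\theta}\|\Psi_\theta\|_{\phi_\theta}\bigr)
 \le C\sigma^{-1/2}\|g\|\,\bigl(\E_\theta[g]_{\phi_\theta}^2\bigr)^{1/2},
\]
which is \eqref{eq:cover}.

To prove \eqref{eq:bessel}, let $y\in H^1$, $\xi_k=\omega\nabla\phi_\theta(x_k)$
and $y_k=\zeta_ke^{i(\omega\phi_\theta-\xi_k\cdot x)}y$. The phase has gradient at
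most $C\omega^{1/2}$ on the support of $\zeta_k$, so
$\sum_k\|y_k\|_+^2\le C\|y\|_+^2$. Since
$\ip{e^{-i\omega\phi_\theta}g}{y}=\sum_k\ip{e^{-i\xi_k\cdot x}g_k}{y_k}$, we obtain
\[
 \|e^{-i\omega\phi_\theta}g\|_-^2
 \le C\sum_k\int\frac{|\widehat{g_k}(\xi)|^2\,d\xi}{\eta+\omega^{-1}|\xi-\xi_k|^2}.
\]
Now $|\xi-\xi_k|\ge\frac12|\xi_k|\,|\hat\xi-e_k|$, so the denominator is at least
$\gamma\eta(1+J^2|\hat\xi-e_k|^2)$. Averaging over $\theta$ gives
\eqref{eq:bessel}.
\end{proof}

\subsection{The Convergence Rate}
We can now prove the main result.

\begin{theorem}\label{thm:damped}
Let $c>0$ and $a\ge0$ be smooth on a flat torus $\Omega$ of dimension $d$. There
are $\eta_0,\gamma>0$ such that, for $\eta_0\le\eta\le\omega$ and
$f\in L^2(\Omega)$, the iteration \eqref{eq:iter} satisfies
\[
 \E\|f-P_\eta v^n\|^2\le\Bigl(1-\frac{\gamma}{N_d(\omega/\eta)}\Bigr)^n\|f\|^2 .
\]
The same bound multiplied by $C\eta^{-2}$ holds for $\E\|u-v^n\|_\omega^2$, where
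$u$ solves \eqref{eq:helm}.
\end{theorem}

\begin{proof}
Fix $r=r^n$ and a draw $(i,\theta)$. Write $\chi=\chi_i$, $g=\chi r$ and
\[
 Z=e^{-i\omega\phi}\Bc g,\qquad\nu=\|e^{-i\omega\phi}\mathbf{1}_{B_i}r\|_- .
\]
Multiplication by a function is bounded for $\|\cdot\|_\pm$, with norm at most $C$
times its $W^{1,\infty}$ norm. Hence \eqref{eq:Bbound} gives
$\|Z\|_+\le C\nu/\omega$. The true and the extended medium agree on $B_i$, so
\eqref{eq:BS} gives $r^{n+1}=r-P_\eta(\chi\Bc g)=r'-q$, where
\[
 r'=(1-\chi^2)r+\chi\Sc g=r-\chi(g-\Sc g),\qquad q=[L,\chi]\Bc g .
\]
By the Cauchy--Schwarz inequality $|r'|^2\le(1-\chi^2)|r|^2+|\Sc g|^2$ on $B_i$,
and $r'=r$ elsewhere. Thus \eqref{eq:Sbound} yields
\begin{equation}\label{eq:rprime}
 \|r'\|^2\le(1+C/\omega)\|r\|^2-\gamma\|g-\Sc g\|^2-\gamma[g]_\phi^2 .
\end{equation}
The commutator is $q=e^{i\omega\phi}(q_0+q_1)$, with
\[
 q_0=(L\chi-2i\omega X\cdot\nabla\chi)Z,\qquad q_1=-2c^2\nabla\chi\cdot\nabla Z .
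\]
These are supported in $B_i$, with $\|q_0\|_+\le C\nu$ and
$\|q_1\|\le C\omega^{-1/2}\nu$. It follows that $\|q\|\le C\nu$ and
\[
 |\ip{r'}{q}|\le C\nu^2+C\omega^{-1/2}\nu\|r\|+C\nu\|g-\Sc g\| .
\]
We expand $\|r'-q\|^2$ and use \eqref{eq:rprime} and Young's inequality to get
\[
 \|r^{n+1}\|^2\le(1+C/\omega)\|r\|^2-\gamma[\chi_ir]_\phi^2+C\nu^2 .
\]
Now average over $\theta$ with Lemma~\ref{lem:avg}, and over $i$ with
$\sum_i\chi_i^2\ge1$. By \eqref{eq:sigmalow},
\[
 \E\bigl(\|r^{n+1}\|^2\,\big|\,r^n\bigr)
 \le\Bigl(1-\frac{\gamma\sigma}{M}+\frac{C\sigma}{\eta}\Bigr)\|r^n\|^2 .
\]
For large $\eta_0$ the factor is at most $1-\gamma\sigma/(2M)$. This proves the
residual bound, and the error bound follows from \eqref{eq:apriori}.
\end{proof}

\subsection{Sharpness}
The rate in Theorem~\ref{thm:damped} is attained in every smooth medium. In a
uniform medium it cannot be improved by a better sequence of plane fronts.

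\begin{theorem}\label{thm:sharp}
Let $\eta_0\le\eta\le\omega$, with $\eta_0$ sufficiently large.
\begin{enumerate}
\item[(a)] In the setting of Theorem~\ref{thm:damped} there is $f$ with $\|f\|=1$
such that $\E\|r^n\|\ge1-Cn/N_d(\omega/\eta)$ for all $n$.
\item[(b)] On $\R^d$ with $c=1$ and $a=0$, let $\Sc_\theta$ be the residual map
\eqref{eq:BS} for $\phi=\theta\cdot x$. For any directions
$\theta_1,\dots,\theta_n$,
\[
 \|\Sc_{\theta_n}\cdots\Sc_{\theta_1}\|_{L^2\to L^2}\ge1-Cn/N_d(\omega/\eta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The number of eigenvalues of $\sqrt L$ below $\lambda$ is
$C_0\lambda^d+\mathcal{O}(\lambda^{d-1})$ with $C_0>0$ \cite{Hor}, so the gaps
between them are bounded. Hence there is a normalized eigenfunction $f$ whose
eigenvalue is within $\eta$ of $\omega$, and $\|P_\eta^*f\|\le5\omega\eta$. By
\eqref{eq:Bbound},
\begin{align*}
 |\ip{r^n-r^{n+1}}{f}|&=|\ip{\Bc(\chi_ir^n)}{\chi_iP_\eta^*f}|\\
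 &\le C\omega^{-1}\|e^{-i\omega\phi}\chi_ir^n\|_-\,
 \|e^{-i\omega\phi}\chi_iP_\eta^*f\|_- .
\end{align*}
By \eqref{eq:bessel} the expectation of this, given $r^n$, is at most
$C\sigma\|r^n\|$. Since $\E\|r^n\|\le1$, we obtain
$|\E\ip{r^n}{f}|\ge1-Cn\sigma$.

(b) Here $\Sc_\theta$ is the Fourier multiplier with continuous symbol
\[
 \mu_\theta(\xi)=\frac1T\int_0^Te^{-sz}\,ds,\qquad
 z=\frac{|\xi|^2-\omega^2-i\omega\eta}{\eta+2i(\theta\cdot\xi-\omega)}
 =\frac{|\xi-\omega\theta|^2}{\eta+2i(\theta\cdot\xi-\omega)}-i\omega .
\]
As $\re z\ge0$, we have $|\mu_\theta|\le1$ and $|1-\mu_\theta|\le T|z|/2$. On the
sphere $|\xi|=\omega$ we have $|z|\le\sqrt2\,\omega/(1+J^2|\theta-\hat\xi|^2)$.
So $|1-\prod_j\mu_{\theta_j}|\le\sum_j|1-\mu_{\theta_j}|$ has mean at most
$\sqrt2\,\pi n\sigma$ over that sphere, and the claim follows.
\end{proof}

\section{Problems Without Damping}\label{sec:undamped}
We now solve $P_0u=f$. We assume that $P_0$ is invertible and set
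\begin{equation}\label{eq:K}
 K=\omega\|P_0^{-1}\|_{L^2\to L^2}.
\end{equation}
The damped problem serves as a shifted Laplacian preconditioner. Let
\[
 A=P_0P_\eta^{-1}=I+i\omega\eta P_\eta^{-1},\qquad\kappa=1+\eta K .
\]
Since $\im\ip{P_0v}{v}\le0$ we have $\|P_0v\|\le\|P_\eta v\|$, so $\|A\|\le1$.
Also $A^{-1}=I-i\omega\eta P_0^{-1}$ has norm at most $\kappa$. The operator
$P_\eta$ is complex symmetric, so $A^*g=\overline{A\bar g}$.

For a random function $v$ we write $\rms{v}=(\E\|v\|^2)^{1/2}$, and similarly
$\rms{v}_\omega$. We say that a randomized routine \emph{applies $A$ with accuracy
$\delta$} if, for each $g\in L^2$, its output $\tilde Ag$ satisfies
$\rms{\tilde Ag-Ag}\le\delta\|g\|$. Each call uses new independent draws.

\begin{lemma}\label{lem:outer}
There is an absolute constant $\gamma_0>0$ with the following property. If
$\delta\le\gamma_0\kappa^{-3}$ and $r\in L^2$, then $\mathcal{O}(\kappa)$
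applications of $A$ with accuracy $\delta$ produce a function $z$ with
\[
 \rms{r-Az}\le\tfrac13\|r\|,\qquad\rms{z}\le2\kappa\|r\| .
\]
\end{lemma}

\begin{proof}
Consider the Chebyshev recurrence
\[
 z_0=0,\qquad z_1=A^*r,\qquad z_{k+1}=2z_k-z_{k-1}+2A^*(r-Az_k),
\]
and let $z$ be the mean of $z_0,\dots,z_{m-1}$, with $m=\lceil6\kappa\rceil$. With
exact applications, $r-Az_k=\cos(k\Theta)r$, where $\cos\Theta=I-AA^*$ and
$0\le\Theta\le\pi/2$. In particular $\|z_k\|\le2\kappa\|r\|$. On the spectrum of
$\Theta$ we have $\sin(\vartheta/2)\ge1/(\sqrt2\,\kappa)$, and
$|\sum_{k<m}\cos k\vartheta|\le1/\sin(\vartheta/2)$. Hence $\|r-Az\|\le\|r\|/4$.

Let $\tilde z_k$ be the computed sequence and
$\Delta=\max_{k<m}\rms{\tilde z_k-z_k}$. Each step commits an error of root mean
square at most $C\delta(\kappa\|r\|+\Delta)$. It is propagated by a Chebyshev
polynomial of the second kind in $I-A^*A$, which has norm at most $m$. Thus
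$\Delta\le Cm^2\delta(\kappa\|r\|+\Delta)$, and $\Delta\le\|r\|/12$ if $\gamma_0$
is small. This gives the first bound. The second follows from it and
$\|A^{-1}\|\le\kappa$.
\end{proof}

We may assume $\gamma_0\le1/12$. Then one more application gives
\begin{equation}\label{eq:half}
 \rms{r-\tilde Az}\le\bigl(\tfrac13+2\kappa\delta\bigr)\|r\|\le\tfrac12\|r\| .
\end{equation}

\subsection{Smooth Media with Absorbing Layers}
\begin{theorem}\label{thm:smooth}
Let $c>0$ and $a\ge0$ be smooth on a flat torus of dimension $d$. Let
$\omega\ge\eta_0$, suppose that $P_0$ is invertible, and let $0<\varepsilon\le1/2$.
For each $f\in L^2$, a function $v$ with $\rms{f-P_0v}\le\varepsilon\|f\|$ can be
computed with at most
\[
 C(1+K)\log(2+K)\,N_d(\omega)\log(1/\varepsilon)
\]
periods. Here $C$ and $\eta_0$ depend only on $\Omega$, $c$ and $a$.
\end{theorem}

\begin{proof}
Take $\eta=\eta_0$ and $\delta=\gamma_0\kappa^{-3}$. By Theorem~\ref{thm:damped},
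$CN_d(\omega)\log(1/\delta)$ iterations applied to $g$ return $v$ with
$\rms{g-P_\eta v}\le\delta\|g\|$. Since $Ag-P_0v=A(g-P_\eta v)$, setting
$\tilde Ag=P_0v$ applies $A$ with accuracy $\delta$. By Lemma~\ref{lem:outer} and
\eqref{eq:half}, $\mathcal{O}(\kappa)$ such calls turn a residual $r$ into a
correction $v$ with $\rms{r-P_0v}\le\|r\|/2$. We repeat this
$\lceil\log_2(1/\varepsilon)\rceil$ times.
\end{proof}

\begin{remark}
Call the problem nontrapping if every geodesic of the metric $c^{-2}dx^2$ enters
the absorbing region $\{a>0\}$. Then $K$ is bounded for large $\omega$
\cite{RT,Leb}. (The operator $L$ is unitarily equivalent to the Laplacian of this
metric plus a bounded potential, which does not affect the bound.) The cost per
digit is then $\mathcal{O}(\sqrt\omega)$ periods in two dimensions and
$\mathcal{O}(\omega/\log\omega)$ in three. At the other extreme, let $a=0$ and
$d=2$. Then $K\le1/(\omega\delta_*)$, where $\delta_*$ is the relative gap to
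resonance. For a gap of the typical size $\omega^{-2}$ the cost per digit is
$\mathcal{O}(\omega^{3/2}\log\omega)$. The corresponding estimate for WaveHoltz
with conjugate gradients is $\mathcal{O}(\omega^2)$ \cite{AGR}.
\end{remark}

\subsection{Impedance Boundary Conditions and Discontinuous Wave Speeds}
\label{sec:bdry}
Let $\Omega\subset\R^2$ now be a bounded connected Lipschitz domain, and let
$a=0$. We impose $u=0$ on a closed, possibly empty, part of $\partial\Omega$, and
\[
 c^2\,\vec n\cdot\nabla u=i\omega\alpha u,\qquad
 0\le\alpha\in L^\infty(\partial\Omega),
\]
on the rest. Let $V\subset H^1(\Omega)$ be the subspace satisfying the Dirichlet
condition. Then $P_\eta$ is the operator in $L^2(\Omega)$ associated with the form
\begin{equation}\label{eq:form}
 \ip{c\nabla u}{c\nabla\psi}-(\omega^2+i\omega\eta)\ip{u}{\psi}
 -i\omega\int_{\partial\Omega}\alpha u\bar\psi,\qquad u,\psi\in V .
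\end{equation}
The bound \eqref{eq:apriori}, the properties of $A$, and Lemma~\ref{lem:outer}
hold as before.

We call $c$ \emph{piecewise smooth} if there is a closed set $\Sigma$, with
$\partial\Omega\subset\Sigma\subset\overline\Omega$, that has two properties.
First, its $\ell$-neighborhood has area at most $C\ell$ for $\ell\le1$. Second,
$\Omega\setminus\Sigma$ is a disjoint union of open sets $\Omega_1,\dots,\Omega_p$,
on each of which $c$ is the restriction of a smooth positive function on $\R^2$.
The wedge model in \cite[Section 6.2]{GAR} is an example. We use fronts away from
$\Sigma$, and ordinary WaveHoltz in a thin layer around $\Sigma$.

\begin{theorem}\label{thm:bdry}
Let $\Omega\subset\R^2$ and the boundary conditions be as above, and let $c$ be
piecewise smooth. There are $C$ and $\omega_0$, depending only on these data, with
the following property. Let $\omega\ge\omega_0$, suppose that $P_0$ is invertible,
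and let $0<\varepsilon\le1/2$. For each $f\in L^2(\Omega)$, a function $v$ with
$\rms{P_0^{-1}f-v}_\omega\le\varepsilon\|f\|$ can be computed with at most
\[
 C(1+K)\,\omega^{2/3}\log^3\frac{\omega(1+K)}{\varepsilon}
\]
periods.
\end{theorem}

\begin{proof}
Take $\eta=\omega^{1/3}$ and $\ell=C_1/\eta$, with a large constant $C_1$ to be
chosen. Let $\Omega_0=\{x\in\Omega:\dist(x,\Sigma)<3\ell\}$, and let $V_0$ consist
of the functions in $V$ that vanish outside $\Omega_0$. Let $P^{(0)}$ be the
operator associated with \eqref{eq:form} on $V_0$. For $1\le j\le p$, extend
$c|_{\Omega_j}$ to a smooth positive function on a fixed torus containing
$\overline\Omega$, and let $P^{(j)}$ be the corresponding operator $P_\eta$. All
of these operators satisfy \eqref{eq:apriori}.

\emph{Local solves.} We claim that, for $0<\delta\le1/2$, each $(P^{(j)})^{-1}g$
can be computed with error at most $\delta\|g\|/\eta$ in $\rms{\cdot}_\omega$ at a
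cost of $C\omega^{1/3}\log(\omega/\delta)$ periods. For $j\ge1$ this is
Theorem~\ref{thm:damped}, since $\sqrt{\omega/\eta}=\omega^{1/3}$.

For $j=0$, give $U=(U_1,U_2)\in V_0\times L^2(\Omega_0)$ the norm
$\|U\|_E^2=\|c\nabla U_1\|^2+\|U_2\|^2$. For large $\omega$ the functions in $V_0$
vanish on a fixed ball, so $\|U_1\|\le C\|U\|_E$. The damped wave equation with
boundary condition $c^2\vec n\cdot\nabla w+\alpha w_t=0$ defines a contraction
semigroup $e^{t\mathcal{A}}$ on this space. Suppose that
$(\mathcal{A}+i\omega)U=Y$. The real part of the inner product with $U$, and the
imaginary part of the inner product with $(U_1,-U_2)$, give
\[
 \eta\|U_2\|^2\le\|Y\|_E\|U\|_E,\qquad
 \omega\bigl(\|c\nabla U_1\|^2-\|U_2\|^2\bigr)\le\|Y\|_E\|U\|_E .
\]
Hence $\|U\|_E\le3\|Y\|_E/\eta$. Run WaveHoltz with forcing $ge^{-i\omega t}$ and
the filter $\tau^{-1}\int_0^\tau e^{i\omega t}\,\cdot\,dt$, where $\tau=12/\eta$.
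The fixed point is $(u,-i\omega u)$ with $u=(P^{(0)})^{-1}g$. The error is
multiplied in each step by $S=\tau^{-1}\int_0^\tau e^{t(\mathcal{A}+i\omega)}dt$.
As $(\mathcal{A}+i\omega)S$ has norm at most $2/\tau$, we get $\|S\|\le1/2$. So
$C\log(\omega/\delta)$ steps suffice. Each costs at most
$C\ell\tau\omega\le C\omega^{1/3}$ periods, which proves the claim.

\emph{The damped problem.} Choose smooth real $\psi_0,\dots,\psi_p$ with
$\sum_j\psi_j^2=1$ on $\Omega$ and $|\nabla^k\psi_j|\le C\ell^{-k}$ for $k\le2$.
We require that $\psi_0=1$ where $\dist(x,\Sigma)\le\ell$, that $\psi_0=0$ where
$\dist(x,\Sigma)\ge2\ell$, and that $\psi_j$ is supported in $\Omega_j$ for
$j\ge1$. Set
\[
 Qg=\sum_{j=0}^p\psi_j(P^{(j)})^{-1}\psi_jg,\qquad
 Fg=\sum_{j=0}^p[L,\psi_j](P^{(j)})^{-1}\psi_jg .
\]
The gradients of the $\psi_j$ vanish near $\Sigma$. So the commutators are first
order operators with smooth coefficients,
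$\|[L,\psi_j]v\|\le C\ell^{-1}\|v\|_\omega$, and $P_\eta Q=I+F$. By
\eqref{eq:apriori}, $\|F\|\le C/(\ell\eta)$. We fix $C_1$ so that $\|F\|\le1/4$.

Starting from $g_0=g$, use the approximate local solves to compute
$v_k\approx Qg_k$ and $g_{k+1}\approx-Fg_k$. For small $\delta$ we have
$\rms{g_k}\le2^{-k}\|g\|$, and
\[
 P_\eta^{-1}g-\sum_{k<n}v_k=P_\eta^{-1}g_n
 +\sum_{k<n}\bigl(Qg_k-v_k-P_\eta^{-1}(Fg_k+g_{k+1})\bigr).
\]
The right side is at most $C(2^{-n}+\delta)\|g\|/\eta$ in $\rms{\cdot}_\omega$.
After reducing $\delta$ by a constant factor, we can therefore compute
$P_\eta^{-1}g$ with error $\delta\|g\|/\eta$ in
$C\omega^{1/3}\log^2(\omega/\delta)$ periods. This applies
$A=I+i\omega\eta P_\eta^{-1}$ with accuracy $\delta$.

\emph{The undamped problem.} Let $r_0=f$. Obtain $z_j$ from $r_j$ by
Lemma~\ref{lem:outer}, and set $r_{j+1}=r_j-\tilde Az_j$. By \eqref{eq:half},
$\rms{r_j}\le2^{-j}\|f\|$. Hence $z=\sum_{j<n}z_j$ satisfies
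\[
 \rms{z}\le4\kappa\|f\|,\qquad\rms{f-Az}\le(2^{-n}+4\kappa\delta)\|f\| .
\]
Let $v$ be the computed approximation of $P_\eta^{-1}z=P_0^{-1}Az$. The real part
of \eqref{eq:form} gives
$\|P_0^{-1}g\|_\omega\le C(1+K)\|g\|\le C\kappa\|g\|$, so
\[
 \rms{P_0^{-1}f-v}_\omega\le C\kappa(2^{-n}+\kappa\delta)\|f\| .
\]
Take $\delta=\gamma\varepsilon\kappa^{-3}$ and
$n=\lceil\log_2(\kappa/(\gamma\varepsilon))\rceil$, with $\gamma$ small. There are
$\mathcal{O}(\kappa n)$ damped solves and $\kappa\le(1+K)\omega^{1/3}$, which
gives the stated cost.
\end{proof}

\begin{remark}
Let $c$ be constant, and impose the impedance condition with a positive constant
$\alpha$ on the whole boundary. Then $K$ is bounded if $\Omega$ is convex
\cite{Melenk} or smooth \cite{BSW}. In these cases the interior impedance problem
is solved to a fixed tolerance in $\mathcal{O}(\omega^{2/3}\log^3\omega)$ periods.
\end{remark}

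\section{Summary and Future Work}\label{sec:summary}
We have shown that the linear growth of the WaveHoltz iteration count with
frequency is not inherent in the use of the wave equation. Starting each period on
a random wavefront replaces $\omega/\eta$ by its square root for smooth damped
media on a two-dimensional torus. In three dimensions the gain is a logarithm, and
in higher dimensions it is at most a constant. These rates are sharp for the
iteration. In two dimensions a power gain remains without damping, and also with
boundaries and piecewise smooth media, at a cost that is nearly linear in the
stability constant $K$.

The results are continuous, the constants have not been estimated, and we report
no numerical experiments. An explicit scheme has a larger domain of dependence
than the wave equation, so a discrete version will need a margin around each slab.
Turning our bounds into operation counts requires an analysis of that margin. The
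saving is in total work and not in parallel time, since each sweep is sequential.
Finally, we do not know whether the exponent $2/3$ in Theorem~\ref{thm:bdry} can
be lowered to $1/2$.

\appendix
\section{Travel Times and Extension of the Medium}\label{app:ext}
We prove Lemma~\ref{lem:fronts}. Let $\varphi_\theta$ solve
$c|\nabla\varphi_\theta|=1$, vanish on the hyperplane $\theta\cdot(x-x_0)=0$, and
increase in the direction $\theta$. This is a noncharacteristic Cauchy problem. By
the method of characteristics and compactness, $\varphi_\theta$ is smooth in
$(x,\theta,x_0)$ for $|x-x_0|\le R_0$, with $R_0>0$ independent of $\theta$ and
$x_0$. Its linearization at $x_0$ is $l_\theta(x)=\theta\cdot(x-x_0)/c(x_0)$.

Fix $\psi\in C_c^\infty(B(0,2))$ with $\psi=1$ on $B(0,1)$. For $2R'<R_0$ set
\[
 \phi_\theta=l_\theta+\psi\bigl((x-x_0)/R'\bigr)(\varphi_\theta-l_\theta).
\]
Then (i) holds. Since $\varphi_\theta-l_\theta$ vanishes to second order at $x_0$,
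we have $|\nabla\phi_\theta-\nabla l_\theta|\le CR$ on $\R^d$. This gives (ii) for
a fixed small $R$. For $x\in B(x_0,2R)$, the map
$\theta\mapsto c(x)\nabla\varphi_\theta(x)$ of the sphere to itself is within $CR$
of the identity in $C^1$. For small $R$ it is a diffeomorphism with Jacobian
between $1/2$ and $2$, which gives (iii). \qed

\section{Proof of Lemma~\ref{lem:semi}}\label{app:semi}
For $y\in H^2$, integration by parts gives the Rellich identity
\begin{align*}
 \re\ip{Ly}{\Gamma y}={}&\int\bigl(c^2b-X\cdot\nabla c^2\bigr)|\nabla y|^2
 +2\re\int c^2\sum_{j,k}\partial_jX_k\,\partial_jy\,\partial_k\bar y\\
 &+\re\int c^2\bar y\,\nabla y\cdot\nabla(a+\nabla\cdot X).
\end{align*}
By Lemma~\ref{lem:fronts}(ii) the right side is at least
$(\eta-C)\|c\nabla y\|^2-C\|y\|^2$. By \eqref{eq:Gamma},
$\|y\|\le\|\Gamma y\|/\eta$. Since
$\re\ip{\Gc\Gamma y}{\Gamma y}=\re\ip{Ly}{\Gamma y}$, we obtain
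\eqref{eq:rellich} for large $\eta_0$.

Next, $(\Gc_0+1)\Gamma y=(L+(2-i\omega)\Gamma)y$. After multiplication by
$2+i\omega$, the form of the operator on the right has real part at least
$2\|c\nabla y\|^2+\eta(4+\omega^2)\|y\|^2$. By the Lax--Milgram lemma and elliptic
regularity it maps $H^2$ onto $L^2$. Hence $\Gc_0$ is maximal accretive, and by
the Lumer--Phillips theorem $-\Gc$ generates a strongly continuous semigroup with
$\|e^{-s\Gc}\|\le e^s$.

The operator $L-i\omega\Gamma=e^{-i\omega\phi}P_\eta e^{i\omega\phi}$ is an
isomorphism from $H^2$ to $L^2$, because $b\ge\eta$. So \eqref{eq:W} is continuous
in $H^2$, and $W(0)=0$. The integral $\int_0^se^{-s'\Gc}\tilde g\,ds'$ belongs to
the domain of $\Gc$, and $\Gc$ maps it to $\tilde g-e^{-s\Gc}\tilde g$. It
therefore equals $\Gamma(e^{i\omega s}W(s))$. Differentiating this relation gives
\eqref{eq:front}.

Finally let $g$ have compact support, and let $w$ solve \eqref{eq:wave}. We saw
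that $w=0$ for $t<\phi(x)$, and the energy inequality gives
$\|w(t)\|\le C(1+t^2)\|g\|$. The difference $W'$ between $w(s+\phi(x),x)$ and $W$
is supported in $s\ge0$ and solves $\Gamma W'_s+LW'=0$ in distributions. Since
$|\phi(x)|\le C(1+|x|)$, we have
$\iint e^{-3s-\epsilon|x|}|W'|^2\,ds\,dx<\infty$ for every $\epsilon>0$. For
$\lambda\ge2$ the Laplace transform $Y=\int_0^\infty e^{-\lambda s}W'ds$ thus
satisfies $e^{-\epsilon|x|}Y\in L^2$ for every $\epsilon>0$, and
$(\lambda\Gamma+L)Y=0$. It is smooth by ellipticity. For real Lipschitz $\psi$ of
compact support,
\[
 0=\re\ip{(\lambda\Gamma+L)Y}{\psi^2Y}
 \ge\int\bigl(\lambda\eta\psi^2-2\lambda\psi X\cdot\nabla\psi
 -c^2|\nabla\psi|^2\bigr)|Y|^2 .
\]
Letting $\psi$ tend to $e^{-\epsilon|x|}$ with $\epsilon$ small gives $Y=0$. This
holds for all $\lambda\ge2$, so $W'=0$. \qed

\end{document}
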